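\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\BS{\mathbb{S}}
\newcommand\cN{\mathcal{N}}
\newcommand\cF{\mathcal{F}}
\newcommand\cE{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\cl}{cl}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Hardness of learning positive Gaussian models]{Hardness of Properly Learning Positive Gaussian Structural Equation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

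\begin{document}

\begin{abstract}
If a Gaussian vector in $m$ dimensions satisfies an acyclic linear structural equation model with non-negative coefficients, then such a model can be found from the exact covariance matrix in polynomial time. In exponential time, $O(m^2)$ observations suffice to fit one accurately. We prove that, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time method fits such a model to within total variation $0.99$ in the worst case, even from the sample covariance of $\exp(m^a)$ observations, for any fixed $a<1$. This holds when the true model has bounded in-degree, coefficients in $[0,1]$, and noise variances in $[1,1+\delta]$ for any fixed $\delta>0$. The fitted model may be dense, and under Kullback--Leibler loss it may be any monotone Bayesian network. We also show that orienting a single edge, whose causal direction is shared by all well-fitting monotone networks, is at least as hard as factoring integers. The hard models have condition number of order at most $nm^6$, where $n$ is the sample size.
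\end{abstract}

\maketitle

\section{Introduction}

The signs of the effects in a causal system are often known when their directions are not. Such knowledge underlies qualitative probabilistic networks \cite{W90} and the signed causal diagrams of epidemiology \cite{VR10}. For undirected Gaussian models, sign constraints bring large gains. Under total positivity the maximum likelihood estimator solves a convex problem and exists with two observations \cite{SH15,LUZ19}, and sparse graphs can be learned in polynomial time with no bound on the condition number \cite{KKMM20}.

Lodhia, H\"utter, Uhler and Zwiernik \cite{LHUZ23} developed a directed counterpart. A \emph{positive Gaussian structural equation model} (SEM) on a directed acyclic graph (DAG) is given by
\begin{equation}\label{eq:sem}
X_i=\sum_{j\in\Pa(i)}\Lambda_{ij}X_j+\xi_i,\qquad \Lambda_{ij}\ge0,\qquad i=1,\dots,m,
\end{equation}
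with independent $\xi_i\sim\cN(0,\sigma_i^2)$. They showed that these are the Gaussian instances of a classical form of positive dependence.

\begin{definition}
A distribution on $\R^m$ is a \emph{monotone network} on a DAG if it factorizes along the DAG into kernels that are stochastically non-decreasing in the parents. It is \emph{conditionally increasing in sequence} (CIS) in an ordering $\sigma$ if it is a monotone network on the complete DAG with topological ordering $\sigma$.
\end{definition}

A monotone network is CIS in every topological ordering of its DAG. Once a CIS ordering is known, fitting \eqref{eq:sem} amounts to non-negative least squares \cite[Theorem 5.4]{LHUZ23}. A CIS ordering can in turn be read off from the covariance matrix in polynomial time: delete any variable whose regression on the others has non-negative coefficients, and repeat \cite[Theorem 6.2]{LHUZ23}. A thresholded version is consistent for each fixed distribution as the sample size grows \cite[Theorem 6.4]{LHUZ23}. Neither faithfulness nor sparsity is needed. Positivity thus appears to remove the search over orderings, which is the main computational obstacle in causal discovery.

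In this paper we ask whether it does so when the input is a sample. The answer is negative in a strong sense. We measure the quality of an ordering for a distribution $P$ by
\[
\err(P,\sigma)=\inf\{\KL(P\|Q):\ Q\text{ is CIS in the ordering }\sigma\},
\]
where $Q$ need not be Gaussian. An exact CIS ordering has error zero. The true distribution will belong to the following class.

\begin{definition}
For $\delta>0$, let $\BS_m(\delta)$ be the set of distributions of the form \eqref{eq:sem} in which each variable has at most $19$ parents, $0\le\Lambda_{ij}\le1$, and $1\le\sigma_i^2\le1+\delta$.
\end{definition}

An algorithm receives the sample covariance matrix of $n$ independent observations, to polynomially many bits. This matrix is a sufficient statistic, and supplying it allows an algorithm running in time polynomial in $m$ to benefit from exponentially many observations. When $n$ is polynomial in $m$, the raw data may be supplied as well. Throughout, $n=n(m)\ge m$ is non-decreasing and computable in time polynomial in $m$.

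\begin{theorem}\label{th:main}
Fix $\delta>0$, $a>0$ and $b\ge0$ with $a+b<1$, and let $n\le\exp(m^a)$ for all large $m$. Suppose that a randomized algorithm, for every $P\in\BS_m(\delta)$, returns with probability at least $2/3$ an ordering $\sigma$ with $\err(P,\sigma)\le m^b$.
\begin{enumerate}
\item[(a)] If it runs in time polynomial in $m$, then $\mathrm{NP}=\mathrm{RP}$.
\item[(b)] If it runs in time $\exp(o(m^{1-b}/\log n))$, then the randomized exponential time hypothesis is false.
\end{enumerate}
Conclusion {\rm(a)} also holds for an algorithm that, with probability at least $2/3$, returns a positive Gaussian SEM within total variation distance $0.99$ of $P$.
\end{theorem}

The obstruction is purely computational. With $n=O(m^2)$, maximum likelihood over all orderings achieves error at most $1$ in time $2^m\operatorname{poly}(m)$; see Proposition~\ref{prop:mle}. So for polynomial sample sizes of at least this order and $b=0$, the exponent in (b) is optimal up to the factor $\log m$. The difficulty also reaches individual causal conclusions. Theorem~\ref{th:edge} shows that orienting one edge is at least as hard as factoring, even when all well-fitting monotone networks agree on which endpoint is the cause.

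The classical hardness theorem for large-sample Bayesian network learning \cite{CHM04} concerns finding a network with few parameters, and it applies when the distribution is known exactly. Here the output has no sparsity constraint, and the problem is easy when the distribution is known exactly. Gaps between statistical and efficient sample sizes have usually been derived from cryptographic or average-case assumptions \cite{DGR99,BR13}, and more recently from NP-hardness for specially constructed concept classes \cite{BKST25}. As in \cite{PV88}, our result concerns \emph{proper} learning: the unconstrained sample covariance estimates $P$ well, but it provides no ordering.

Algorithms are available under further assumptions. With exactly equal noise variances, bounded in-degree and a lower bound on the non-zero coefficients, the DAG can be recovered efficiently from a number of observations that depends on the coefficients but not on the condition number \cite{DKY25}. Continuous optimization methods that exploit non-negativity are developed in \cite{RNSM26}. The class $\BS_m(\delta)$ imposes no lower bound on non-zero coefficients, and it contains ill-conditioned models.

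The population algorithm works because deleting one deletable variable never prevents a later deletion. Our proof rests on a sharp failure of the approximate version of this property. We construct a chain of variables of which either half can be deleted at exponentially small cost, while deleting both halves has a constant cost. The choice of half encodes a Boolean value. Which choice is exactly valid depends only on which of two almost identical variables, in the middle of the chain, carries a certain interaction. A satisfying assignment of a formula can therefore be stored in digits of the covariance matrix that the sample does not reveal.

\subsection{Outline}
Section~\ref{sec:approx} gives a local lower bound on the error of an ordering and analyzes maximum likelihood. Section~\ref{sec:constr} encodes a Boolean circuit in a Gaussian vector. Section~\ref{sec:complete} turns a satisfying assignment into a sparse positive SEM, and Section~\ref{sec:sound} extracts an assignment from any accurate ordering. Section~\ref{sec:hard} proves the hardness results.

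\subsection{Notation}
All Gaussian models are centered and non-degenerate. Inequalities between vectors are coordinatewise, $\preceq$ is the positive semidefinite order, and $M_{F,F}$ is the principal submatrix of $M$ indexed by $F$. We write $\KL$ for Kullback--Leibler divergence, $\TV$ for total variation distance, and $\Phi$ for the standard normal distribution function. The letter $C$ denotes positive constants that depend at most on $\delta$ and may change from line to line.

\section{Structure of approximate CIS orderings}\label{sec:approx}

\subsection{A local obstruction}
Fix a Gaussian distribution and an ordering. Let $Z$ be a coordinate and let $Y$ be the vector of its predecessors, with covariance $\Sigma_Y$. Write $Z\mid Y\sim\cN(\lambda^\top Y,s^2)$.

\begin{definition}
The \emph{defect} of $Z$ is
\[
\max\{-\lambda^\top w/s:\ w\ge0,\ w^\top\Sigma_Y^{-1}w\le1\}.
\]
\end{definition}

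Defects and $\err$ are unchanged when the coordinates are multiplied by positive constants.

\begin{lemma}\label{lem:defect}
Let $0<\gamma\le1$. Suppose that at least $k$ coordinates have defect at least $\gamma$ for the Gaussian distribution $P$ and the ordering $\sigma$. If $\TV(P,P')\le\gamma/40$, then $\err(P',\sigma)\ge k\gamma^2/200$.
\end{lemma}

\begin{proof}
Let $Q$ be CIS in the ordering $\sigma$. Take one of the $k$ coordinates $Z$ and a maximizing vector $w$. Let $p(\cdot|y)$ and $q(\cdot|y)$ be the kernels of $Z$ under $P$ and $Q$, and let $t(y)$ be their total variation distance. On passing from $y$ to $y+w$, the probability of $[\lambda^\top y,\infty)$ does not decrease under $q$, while under $p$ it decreases by at least $\Phi(\gamma)-1/2\ge\gamma/3$. Hence $t(y)+t(y+w)\ge\gamma/3$. If $p_Y$ is the density of $Y$, then
\[
2\,\E_P\,t(Y)\ \ge\ \frac\gamma3\int\min\{p_Y(y),p_Y(y+w)\}\,dy\ \ge\ \frac\gamma3\cdot2\Phi(-\tfrac12)\ \ge\ \frac\gamma5 .
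\]
Thus $\TV(P_{Y,Z},P_Y\otimes q)\ge\gamma/10$, and the triangle inequality gives $\TV(P'_{Y,Z},P'_Y\otimes q)\ge\gamma/20$. By Pinsker's inequality, each of the $k$ coordinates contributes at least $\gamma^2/200$ to the chain rule expansion of $\KL(P'\|Q)$.
\end{proof}

\subsection{Maximum likelihood over all orderings}
The results of this subsection use standard arguments and serve as a benchmark. Let $A(P,Q)=\int\sqrt{dP\,dQ}$. Recall that $\sqrt{1-A}$ is a metric, and that $1-A$ is bounded by both $\TV$ and $\KL$.

\begin{lemma}\label{lem:hell}
If $P,Q$ are Gaussian and $A(P,Q)\ge0.01$, then $\KL(P\|Q)\le C(1-A(P,Q))$.
\end{lemma}

\begin{proof}
Let $\ell_i$ be the eigenvalues of $\Sigma_Q^{-1}\Sigma_P$. Then
\[
-\log A=\frac12\sum_i\log\frac{1+\ell_i}{2\sqrt{\ell_i}},\qquad \KL=\frac12\sum_i(\ell_i-1-\log\ell_i).
\]
The hypothesis confines all $\ell_i$ to a fixed compact subset of $(0,\infty)$. There both summands are comparable to $(\ell_i-1)^2$. Finally $-\log A\le100(1-A)$.
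\end{proof}

\begin{proposition}\label{prop:mle}
Let $P$ be a positive Gaussian SEM and $n\ge Cm^2$. The maximum likelihood estimator $\hat P$ over all positive Gaussian SEMs satisfies $\KL(P\|\hat P)\le Cm^2/n$ with probability at least $0.9$. It can be computed from at most $m2^m$ non-negative least squares problems.
\end{proposition}

\begin{proof}
Let $P_n$ be the Gaussian whose covariance is the sample covariance. The estimator minimizes $\KL(P_n\|\cdot)$, so $\KL(P_n\|\hat P)\le\KL(P_n\|P)$. The Bartlett decomposition \cite[Section 3.2]{Mu82} gives
\[
\E\KL(P_n\|P)=-\frac12\sum_{i=1}^m\E\log(\chi^2_{n-i+1}/n)\le Cm^2/n .
\]
Markov's inequality and the triangle inequality give $1-A(P,\hat P)\le Cm^2/n$ with probability $0.9$, and Lemma~\ref{lem:hell} applies. By \cite[Theorem 5.4]{LHUZ23}, the maximal log-likelihood of an ordering is a sum of terms, each obtained from a non-negative regression of one variable on its set of predecessors. Dynamic programming over subsets, as in \cite{SM06}, maximizes this sum.
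\end{proof}

\section{Encoding a circuit in a Gaussian vector}\label{sec:constr}

\subsection{Twin variables}
Let $H$ be a finite set of \emph{nodes}, $M$ a positive definite matrix indexed by $H$, and $\mu_v>0$ for $v\in H$. Take independent $U\sim\cN(0,M^{-1})$ and $V_v\sim\cN(0,1/\mu_v)$, and give each node two \emph{coordinates}
\begin{equation}\label{eq:twin}
X_{v+}=U_v+V_v,\qquad X_{v-}=U_v-V_v .
\end{equation}
We read an ordering backwards, as a sequence of deletions. The predecessors of a coordinate are then those that remain when it is deleted. A node is \emph{intact}, \emph{half} or \emph{gone} when two, one or none of its coordinates remain. It is \emph{touched} if it is not intact.

Suppose a coordinate of $v$ is about to be deleted. Let $\cF$ denote the remaining coordinates of the other nodes, and let $F$ consist of $v$ and all touched nodes. Let $D$ be the diagonal matrix on $F$ with entry $\mu_y$ at each half node $y\ne v$ and zero elsewhere. An intact node $y$ reveals $U_y$, and a half node provides an observation $\tilde X_y$ of $U_y$ with precision $\mu_y$. So, given $\cF$, the vector $U_F$ has covariance $\Omega=(M_{F,F}+D)^{-1}$, and $U_v\mid\cF\sim\cN(h,1/g)$, where
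\begin{align}
h&=\sum_{y\ne v\text{ half}}\Omega_{vy}\mu_y\tilde X_y-\sum_{z\in F,\ y\notin F}\Omega_{vz}M_{zy}U_y,\label{eq:h}\\
g&=\min\{u^\top(M_{F,F}+D)u:\ u_v=1\}\label{eq:gmin}\\
&=M_{vv}-\Var\Big(\sum_{y\ne v}M_{vy}U_y\ \Big|\ U_v,\cF\Big).\label{eq:gvar}
\end{align}
The last two expressions are forms of the Schur complement $1/\Omega_{vv}$.

\begin{lemma}\label{lem:twin}
Let $\beta=(\mu_v-g)/(\mu_v+g)$. If $v$ is intact, then given its predecessors the deleted coordinate has mean $(1-\beta)h+\beta\tilde X_v$ and variance $4/(\mu_v+g)$, where $\tilde X_v$ is its twin. Its defect is at least $-\beta$. If $v$ is half, the mean is $h$ and the variance is $1/g+1/\mu_v$.
\end{lemma}

\begin{proof}
Given $\cF$, the twins have common mean $h$, common variance $t^2=1/g+1/\mu_v$, and correlation $\beta$. This gives the formulas. For the defect, let $w$ equal $t$ at the twin and zero elsewhere. Then $w^\top\Sigma_Y^{-1}w=1$, so the defect is at least $\max\{0,-\beta/\sqrt{1-\beta^2}\}\ge-\beta$.
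\end{proof}

Thus the twins lock a node until $g\le\mu_v$, that is, until enough other variables have been deleted to make $U_v$ sufficiently uncertain.

\subsection{The construction}
Since $\BS_m(\delta)$ grows with $\delta$, we may assume that $\delta\le1/2$ is rational. Put
\[
R=1+\delta,\qquad T=\frac{R^2}{R-1}\ge4,\qquad \epsilon=\frac1{30T^3},\qquad \rho=3T\epsilon=\frac1{10T^2}.
\]
We are given an integer $L\ge1$ and a circuit of AND and OR gates with fan-in one or two and fan-out at most two. For each Boolean variable $i$ it has two inputs, one for each literal, and an output gate $r_i$ of fan-in one and fan-out zero. All outputs compute the same monotone function $f(S)$ of the set $S$ of true inputs. We identify an assignment $\alpha$ with its set of true literals. Let $N$ be the total number of inputs and gates.

\smallskip\noindent\emph{Chains.} Each variable $i$ has a path of nodes
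\[
x_0,x_1,\dots,x_L,\bar x_L,\dots,\bar x_1,\bar x_0,
\]
where we suppress the index $i$. Its ends $x_0,\bar x_0$ are identified with the two inputs of that variable. With the convention $u_{x_{-1}}=u_{\bar x_{-1}}=0$, its quadratic form is
\begin{multline*}
\cE_i(u)=\sum_{s=0}^LR^{s-1}\big[(u_{x_s}-u_{x_{s-1}})^2+(u_{\bar x_s}-u_{\bar x_{s-1}})^2\big]\\
+(R-1)R^{L-1}(u_{x_L}-u_{\bar x_L})^2 .
\end{multline*}
This is the energy of a series of resistors grounded at both ends. The Gaussian with this precision is a Brownian bridge, with resistance as time. Summing a geometric series shows that
\begin{equation}\label{eq:res}
\text{the segment from $x_s$ to $\bar x_L$ has resistance }R^{1-s}/(R-1),\quad -1\le s\le L.
\end{equation}
In particular the total resistance is at most $2T$, and $u_v^2\le(T/2)\cE_i(u)$ for each node $v$ of the chain.

\smallskip\noindent\emph{Circuit nodes.} Each gate becomes a node, with threshold $\theta=2$ for an AND of two arguments and $\theta=1$ otherwise. A connection from an input or gate $y$ to a gate $z$ becomes a \emph{wire} of new nodes $p_1,\dots,p_{2L},e,e',d$. Its edges form the path $y,p_1,\dots,p_{2L}$, the four-cycle $p_{2L},e,d,e'$, and the edge $dz$. The node $d$ has threshold two, and the other wire nodes have threshold one. Such one-way devices are familiar from threshold models of influence; see, e.g., \cite{Ch09}.

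For use in Section~\ref{sec:edge}, we allow one OR gate with two arguments and fan-out one to be \emph{split}. It is then represented by two adjacent nodes $y_0,y_1$ of threshold one. Each receives one incoming wire, and the outgoing wire starts at $y_0$.

Let $\Gamma$ be the resulting undirected graph on the inputs, gates and wires. Its degrees are at most four. Its nodes other than the inputs are called \emph{circuit nodes}. Starting from a set $S$ of inputs, repeatedly add any circuit node $v$ that has at least $\theta_v$ neighbors already present. Call the final set $\cl(S)$.

\begin{lemma}\label{lem:closure}
The set $\cl(S)$ consists of $S$, the gates that are true under $S$, and the wires leaving these inputs and gates.
\end{lemma}

\begin{proof}
All these nodes are added, by induction along the circuit. No other node can be the first further one. Indeed, a false gate has too few incoming wires in the set and no outgoing ones. On a wire leaving a false input or gate, only $d$ can have a neighbor in the set, and it has at most one.
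\end{proof}

\noindent\emph{The distributions.} Add one more node $q_i$ for each variable. This completes $H$, and $|H|\le CNL$. Set
\[
\mu_{x_s}=\mu_{\bar x_s}=R^s,\qquad \mu_v=1-\theta_v\epsilon^2\ \text{ for circuit nodes},\qquad \mu_{q_i}=1-\epsilon^4 .
\]
Let $M^0$ be block diagonal, given by $\cE_i$ on the $i$-th chain and by the identity elsewhere. For an assignment $\alpha$, let $c_i$ be the middle node on the side of the false literal: $c_i=\bar x_L$ if variable $i$ is true, and $c_i=x_L$ otherwise. Define $M(\alpha)=M^0+W$, where $W$ is symmetric with non-zero entries
\[
W_{yz}=-\epsilon\ \ (yz\text{ an edge of }\Gamma),\qquad W_{r_ic_i}=W_{r_iq_i}=-\epsilon^2,\qquad W_{c_iq_i}=+\epsilon^4 .
\]
Each row of $W$ has at most four non-zero entries. In a chain at most three rows are non-zero, each with at most two such entries. Using $2|u_yu_z|\le u_y^2+u_z^2$, we obtain $|u^\top Wu|\le3T\epsilon\,u^\top M^0u$, that is,
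\begin{equation}\label{eq:pert}
(1-\rho)M^0\preceq M(\alpha)\preceq(1+\rho)M^0 .
\end{equation}
Let $P_\alpha$ be the law of \eqref{eq:twin} with $M=M(\alpha)$. By \eqref{eq:pert}, $\Var(U_v)\le T$ on the chains and $\Var(U_v)\le1/(1-\rho)$ elsewhere. The assignment is almost invisible in $P_\alpha$.

\begin{lemma}\label{lem:close}
For all assignments $\alpha,\alpha'$ we have $\KL(P_\alpha\|P_{\alpha'})\le|H|R^{-L}$.
\end{lemma}

\begin{proof}
The difference of the quadratic forms of $M(\alpha')$ and $M(\alpha)$ is a sum, over the variables on which the assignments differ, of terms
\[
\pm2(u_{x_L}-u_{\bar x_L})(\epsilon^4u_{q_i}-\epsilon^2u_{r_i}).
\]
Since $(u_{x_L}-u_{\bar x_L})^2\le TR^{-L}\cE_i(u)$, its absolute value is at most
\[
\sqrt{2T}\,\epsilon^2R^{-L/2}\,u^\top M^0u\le\tfrac12R^{-L/2}\,u^\top M(\alpha)u .
\]
So the eigenvalues $\ell$ of $M(\alpha')M(\alpha)^{-1}$ satisfy $|\ell-1|\le R^{-L/2}/2$. Now use $\ell-1-\log\ell\le(\ell-1)^2$ and the fact that the law of $V$ does not depend on $\alpha$.
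\end{proof}

\section{Positive models from satisfying assignments}\label{sec:complete}

By \emph{rescaling} we mean multiplying both coordinates of each node $v$ by $\sqrt{\mu_v/2}$. This operation does not depend on the assignment. The result of this section is the following.

\begin{theorem}\label{th:complete}
If $f(\alpha)=1$, there is a distribution $P'_\alpha$ that lies in $\BS_{2|H|}(\delta)$ after rescaling and satisfies $\KL(P_\alpha\|P'_\alpha)\le C|H|^3R^{-L}$.
\end{theorem}

We first prove a lemma that gives everything except sparsity.

\begin{lemma}\label{lem:cis}
If $f(\alpha)=1$, then $P_\alpha$ is a positive Gaussian SEM. After rescaling, its noise variances lie in $[1,R]$ and its coefficients lie in $[0,1]$.
\end{lemma}

\begin{proof}
We delete whole nodes, $X_{v-}$ first and $X_{v+}$ immediately afterwards. On $M=M(\alpha)$ this acts as Gaussian elimination. If $\tilde M$ is the current Schur complement, then $g=\tilde M_{vv}$ and $h=-\sum_{y\ne v}\tilde M_{vy}U_y/g$. Recall that $U_y=(X_{y+}+X_{y-})/2$. By Lemma~\ref{lem:twin}, both regressions have non-negative coefficients provided that
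\begin{equation}\label{eq:ok}
\tilde M_{vy}\le0\ \text{ for all }y\ne v,\qquad\text{and}\qquad \tilde M_{vv}\le\mu_v .
\end{equation}
Such a step subtracts $\tilde M_{yv}\tilde M_{vz}/g\ge0$ from the entry $(y,z)$, so no entry increases. Positive off-diagonal entries can therefore occur only at the pairs $(c_i,q_i)$. We proceed in five stages.

\begin{enumerate}
\item In each chain, delete the half belonging to the true literal, from level $L$ down to level $0$. These nodes differ from $c_i$. At $x_s$, say, test \eqref{eq:gmin} with the potential that falls linearly in resistance from $1$ at $x_s$ to $0$ at $\bar x_L$ and vanishes elsewhere. By \eqref{eq:res}, $g\le R^{s-1}+(R-1)R^{s-1}=\mu_{x_s}$.
\item Delete the circuit nodes of $\cl(\alpha)$ in the order in which they are added. Each previously deleted $\Gamma$-neighbor $y$ of $v$ had pivot at most $\mu_y\le1$ and had $\tilde M_{yv}\le-\epsilon$. It thus lowered $\tilde M_{vv}$ by at least $\epsilon^2$, and so $g\le1-\theta_v\epsilon^2$. By Lemma~\ref{lem:closure}, every $r_i$ is deleted in this stage. Its deletion lowers both $\tilde M_{c_iq_i}$ and $\tilde M_{q_iq_i}$ by at least $\epsilon^4$. No positive off-diagonal entry remains.
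\item Delete the nodes $q_i$, whose pivots are now at most $1-\epsilon^4$.
\item Delete the other halves of the chains, as in (1).
\item Delete the other circuit nodes, as in (2). This is possible because all gates are true when all inputs are true.
\end{enumerate}
Thus \eqref{eq:ok} holds at every step.

When $x_s$ is deleted, $x_{s-1}$ is intact or is the ground. Hence \eqref{eq:gmin} and \eqref{eq:pert} give $g\ge(1-\rho)\mu_v/R$ on the chains. The same holds off the chains, where $g\ge1-\rho$. The two rescaled noise variances satisfy
\[
1\le\frac{2\mu_v}{\mu_v+g}\le\frac12\Big(1+\frac{\mu_v}{g}\Big)\le\frac12\Big(1+\frac R{1-\rho}\Big)\le R,
\]
where the last step uses $\rho\le1/T\le(R-1)/(2R-1)$. Finally, let $K$ be the rescaled precision matrix and let $j$ be a coordinate of $v$. Since $M_{vv}/\mu_v\le1+1/R$,
\[
\frac1R\Big(1+\sum_i\Lambda_{ij}^2\Big)\le\frac1{\sigma_j^2}+\sum_i\frac{\Lambda_{ij}^2}{\sigma_i^2}=K_{jj}=\frac12\Big(1+\frac{M_{vv}}{\mu_v}\Big)\le1+\frac1{2R}.
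\]
So $\sum_i\Lambda_{ij}^2\le R-1/2\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:complete}]
We drop negligible coefficients from the model of Lemma~\ref{lem:cis}, working in the unscaled coordinates. Consider the graph of non-zero off-diagonal entries of $M$. Give chain edges length zero and the edges of $W$ length one. When $v$ is deleted, let $B$ be the set of nodes joined to $v$ by a path within $F$ of length less than $L$. In \eqref{eq:h}, retain $U_y$ only if $y$ is adjacent to $B$. Leave the coefficients of the twins and the noise variances unchanged. This defines $P'_\alpha$.

To count parents, remove the nodes $p_1,\dots,p_{2L-1}$ from every wire and call the remaining components \emph{junctions}. Distinct junctions are at distance at least $2L$, so $B$ meets at most one. Nodes outside the junctions have degree two. Consider the sum of $(\deg z-2)_+$ over a junction. Each incoming wire contributes $2$, from $p_{2L}$ and $d$. The junction of a non-output gate, split or not, therefore has sum at most $6$. In the junction of variable $i$, the nodes $x_0,\bar x_0,r_i$ contribute at most $1$ each, $c_i$ contributes $2$, and there is one incoming wire. The sum is at most $7$. Since $B$ is connected, the number of edges leaving it is at most
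\[
2+\sum_{z\in B}(\deg z-2)\le9 .
\]
Each coordinate thus has at most $2\cdot9+1=19$ parents.

To bound the error, put $J=(M^0_{F,F})^{-1}$ and expand $\Omega=\sum_{t\ge0}(-JW_{F,F})^tJ$. By \eqref{eq:pert}, the matrix $J^{1/2}W_{F,F}J^{1/2}$ has norm at most $\rho$. The diagonal entries of $J$ are at most $T/2$, so all entries of the $t$-th term are at most $\rho^tT/2$ in absolute value. For $z\in F\setminus B$, the $(v,z)$ entry of this term vanishes when $t<L$. Hence $|\Omega_{vz}|\le T\rho^L$. Also $\sum_{z\ne y}|M_{zy}|\le3R^L$. So each dropped coefficient of $h$ is at most $3T(\rho R)^L$, and each conditional mean changes by a random variable of variance at most $C|H|^2(\rho R)^{2L}$. The unscaled noise variances are at least $2R^{-L}$. The chain rule now gives
\[
\KL(P_\alpha\|P'_\alpha)\le C|H|^3(\rho^2R^3)^L\le C|H|^3R^{-L}.\qedhere
\]
\end{proof}

\section{Satisfying assignments from approximate CIS orderings}\label{sec:sound}

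Fix any assignment $\alpha_0$, satisfying or not, and put $\gamma=\epsilon^5$. Call an ordering \emph{admissible} if all its defects under $P_{\alpha_0}$ are less than $\gamma$.

\begin{theorem}\label{th:sound}
In an admissible ordering, let $S$ be the set of inputs touched before any output is touched. Then $S$ contains no pair of opposite literals, and $f(S)=1$.
\end{theorem}

The theorem follows from four rules on the order of deletions.

\begin{lemma}\label{lem:rules}
Every admissible ordering has the following properties.
\begin{enumerate}
\item[(a)] For $s<L$, the node $x_s$ is touched only after $x_{s+1}$ is gone, and likewise for $\bar x_s$.
\item[(b)] A circuit node $v$ is touched only after $\theta_v$ of its $\Gamma$-neighbors are touched. The node $q_i$ is touched only after $r_i$ is touched.
\item[(c)] Suppose that a non-output circuit node has exactly one touched neighbor $y$ when it is first touched, and that $y$ is a circuit node. Then $y$ is gone at that time.
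\item[(d)] While $r_i$ is intact, at least one end of the $i$-th chain is intact.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider the earliest violation, say at $x_s$. Then $x_{s-1}$ is intact or is the ground, and $x_{s+1}$ is intact or half. By \eqref{eq:gmin} and \eqref{eq:pert},
\[
\frac g{1-\rho}\ge R^{s-1}+\min_t\big\{R^s(1-t)^2+R^{s+1}t^2\big\}=R^s\Big(1+\frac1{R+R^2}\Big)\ge\frac76\mu_{x_s}.
\]
Since $\rho\le1/160$, we get $g\ge1.15\mu_{x_s}$. Lemma~\ref{lem:twin} gives a defect larger than $1/15$, a contradiction.

(b) and (c) Here $M_{vv}=1$. In \eqref{eq:gvar} only touched nodes contribute, and conditioning can only reduce their variance. Suppose that a rule is violated at $v$.
\begin{itemize}
\item If $\theta_v=2$, all neighbors are circuit nodes and at most one is touched. So $g\ge1-\frac32\epsilon^2$.
\item If $\theta_v=1$ and no $\Gamma$-neighbor is touched, then $g=1$ unless $v=r_i$. In that case $g\ge1-\epsilon^4\Var(U_{c_i}+U_{q_i})\ge1-T\epsilon^4$.
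\item If $v=q_i$ and $r_i$ is intact, then $g\ge1-T\epsilon^8$.
\item If $\theta_v=1$ and the node $y$ in (c) is half, then $\Var(U_y\mid\tilde X_y)\le(1-\rho+\mu_y)^{-1}\le\frac23$. So $g\ge1-\frac23\epsilon^2$.
\end{itemize}
In all cases $g-\mu_v\ge\epsilon^4/2$ and $g+\mu_v\le2$. By Lemma~\ref{lem:twin} the defect is at least $\epsilon^4/4>\gamma$.

(d) Suppose that $v=x_0$ is about to be touched, while $\bar x_0$ is touched and $r_i$ is intact. The other case is symmetric. By (a), all interior nodes of the chain are gone. By (b), $q_i$ is intact. Let $w$ equal one on the two coordinates of $q_i$ and zero on the other predecessors. A marginal quadratic form is at most the full quadratic form at any extension, so extension by zero gives $w^\top\Sigma_Y^{-1}w\le M_{q_iq_i}=1$. By \eqref{eq:h}, the value of $h$ at $w$ is $-\epsilon^4\Omega_{vc_i}$.

Put $\Omega^0=(M^0_{F,F}+D)^{-1}$. On this chain, $D$ is supported on $\bar x_0$. The inverse of an M-matrix decreases entrywise when a diagonal entry is increased. So $\Omega^0_{vc_i}$ is at least the corresponding covariance for the bridge that is pinned to zero at $\bar x_0$. That bridge has length at most $2T$. The node $x_0$ is at distance $R\ge1$ from its left end, and $c_i$ is at distance at least $1$ from its right end. Hence $\Omega^0_{vc_i}\ge1/(2T)$. By \eqref{eq:pert},
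\[
|\Omega_{vc_i}-\Omega^0_{vc_i}|\le\frac\rho{1-\rho}\sqrt{\Omega^0_{vv}\Omega^0_{c_ic_i}}\le\rho T=\frac1{10T}.
\]
Also $\mu_v=1$ and $g\ge(1-\rho)/R\ge1/2$. By Lemma~\ref{lem:twin}, the defect is at least
\[
\frac{(1-\beta)\,\epsilon^4\,\Omega_{vc_i}}{2/\sqrt{1+g}}=\frac{g}{\sqrt{1+g}}\,\epsilon^4\,\Omega_{vc_i}\ge\frac{0.16\,\epsilon^4}T>\gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sound}]
The first claim is Lemma~\ref{lem:rules}(d). By Lemma~\ref{lem:rules}(b) and induction, every touched circuit node lies in the closure of the inputs touched before it. So the first output to be touched lies in $\cl(S)$, and Lemma~\ref{lem:closure} gives $f(S)=1$.
\end{proof}

\section{Hardness of finding a CIS ordering}\label{sec:hard}

\subsection{Recovery from samples}
Define the size of a 3-CNF formula as its number of variables plus clauses. By the sparsification lemma \cite{IPZ01}, the randomized exponential time hypothesis implies that no randomized algorithm decides satisfiability of formulas of size $N$ in time $\exp(o(N))$.

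\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\varphi$ be a 3-CNF formula of large size $N$. Let $f(S)=1$ if $S$ contains a literal from every clause. Using OR gates of fan-in one to copy values, we obtain a circuit for $f$ of size $O(N)$ as required in Section~\ref{sec:constr}.

Let $m$ be the least integer, beyond a fixed starting value, with $m^{1-b}/\log n(m)\ge C_0N$, where $C_0$ is a large constant. Since $a+b<1$, the integer $m$ is polynomial in $N$. Since $n$ is non-decreasing, $m^{1-b}/\log n=O(N)$. Put
\[
L=\lceil\log_R(nm^4)\rceil\le C\log n,\qquad k=\lceil400\,m^b/\gamma^2\rceil .
\]
For $C_0$ large enough, $2k|H|\le m$. Let $P^\circ$ be the product of $k$ rescaled copies of $P_{\alpha_0}$, padded to dimension $m$ with independent standard normal variables. It is constructed without knowledge of any satisfying assignment.

We can simulate the input for $n$ observations from $P^\circ$ in polynomial time, up to total variation $o(1)$. If $n\le m^3$, or if $n$ is polynomial and raw data are required, we generate the observations directly. Otherwise we use the Bartlett decomposition \cite[Section 3.2]{Mu82}. It expresses the sample covariance through $O(m^2)$ standard normal variables and $m$ chi-square variables with at least $n-m+1$ degrees of freedom. Replacing each $\chi^2_\nu$ by $\cN(\nu,2\nu)$ costs $O(\nu^{-1/2})$ in total variation, hence $o(1)$ in all. Polynomially many additional bits of working precision reproduce the rounded input except with probability $o(1)$.

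Run the algorithm on this input and restrict its ordering to each of the $k$ copies. Compute in each copy the set $S$ of Theorem~\ref{th:sound}. Accept if one of these sets has no opposite literals and meets every clause. Such a set extends to a satisfying assignment, so an unsatisfiable formula is never accepted.

Suppose that $\alpha$ satisfies $\varphi$. Form $P$ from $P_\alpha$ and $P'$ from $P'_\alpha$ in the same way as $P^\circ$. By Theorem~\ref{th:complete} and Lemma~\ref{lem:close}, we have $P'\in\BS_m(\delta)$ and
\[
\KL(P\|P^\circ)+\KL(P\|P')\le Cm^3R^{-L}\le\frac C{nm}.
\]
By Pinsker's inequality, the laws of $n$ observations from $P^\circ$ and from $P'$ are at total variation distance $o(1)$. So with probability at least $2/3-o(1)$ the returned ordering satisfies
\[
\err(P',\sigma)\le m^b<k\gamma^2/200 .
\]
By Lemma~\ref{lem:defect}, fewer than $k$ coordinates then have defect at least $\gamma$ under $P^\circ$. The copies are independent, so each defect can be computed within its own copy. The ordering is therefore admissible on some copy, and we accept by Theorem~\ref{th:sound}.

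This proves (a) and (b). For the last assertion, a positive Gaussian SEM $Q$ with $\TV(P',Q)\le0.99$ has $\KL(P'\|Q)\le C$ by Lemma~\ref{lem:hell}. Its topological orderings have bounded error, and (a) applies with any $0<b<1-a$.
\end{proof}

The same construction shows that the likelihood over all orderings is hard to maximize even approximately. Whether the minimum divergence below is exactly zero can be decided in polynomial time, by \cite[Theorem 6.2]{LHUZ23}.

\begin{corollary}
Fix $a>0$ and $b\ge0$ with $a+b<1$. Given a rational positive definite $m\times m$ matrix $\Sigma$, it is NP-hard to distinguish the following cases for $P=\cN(0,\Sigma)$:
\begin{enumerate}
\item some positive Gaussian SEM $Q$ has $\KL(P\|Q)\le\exp(-m^a)$;
\item every monotone network $Q$ has $\KL(P\|Q)\ge m^b$.
\end{enumerate}
\end{corollary}

\begin{proof}
Use $P^\circ$ without rescaling, with $L=O(m^a)$ chosen so that $R^L\ge m\exp(m^a)$, and with $m$ a sufficiently large polynomial in $N$. Its covariance is rational and computable in polynomial time. If $\varphi$ is satisfiable, Lemmas~\ref{lem:close} and~\ref{lem:cis} give (1). Otherwise no copy has an admissible ordering, by Theorem~\ref{th:sound}, and Lemma~\ref{lem:defect} gives (2).
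\end{proof}

\subsection{Orienting a single edge}\label{sec:edge}

\begin{definition}
Let $P\in\BS_m(\delta)$ and $\eta>0$. A pair $(s,t)$ is \emph{$\eta$-oriented} if an SEM witnessing $P\in\BS_m(\delta)$ has $\Lambda_{ts}\ge\eta$, and $s$ is an ancestor of $t$ in every DAG carrying a monotone network $Q$ with $\KL(P\|Q)\le\eta$.
\end{definition}

By Proposition~\ref{prop:mle}, the direction of such a pair can be determined from $O(m^2/\eta)$ observations when $\eta\le1$.

\begin{theorem}\label{th:edge}
For every $\delta>0$ there is $\eta>0$ with the following property. Let $0<a<1$ and $n\le\exp(m^a)$ for all large $m$. Suppose that a polynomial-time algorithm, given the sample covariance and the unordered pair $\{s,t\}$, names $s$ with probability at least $2/3$ whenever $P\in\BS_m(\delta)$ and $(s,t)$ is $\eta$-oriented. Then $\mathrm{NP}\cap\mathrm{coNP}\subseteq\mathrm{BPP}$. In particular, integers can be factored in randomized polynomial time.
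\end{theorem}

\begin{proof}
An instance of a problem in $\mathrm{NP}\cap\mathrm{coNP}$ yields 3-CNF formulas $\varphi_0,\varphi_1$ in disjoint variables, exactly one of which is satisfiable. Call it $\varphi_j$. We must find $j$. Combine their circuits by a split OR gate, with the wire from $\varphi_l$ entering $y_l$, and copy its value to all outputs. Construct $P^\circ$ and $P'$ as in the proof of Theorem~\ref{th:main}, with $b=0$ and a single copy. Put $\eta=\gamma^2/400$. Since observations from $P'$ can be simulated using $P^\circ$, it suffices to show that $(s,t)=(y_{1-j}+,\,y_j+)$ is $\eta$-oriented for $P'$.

In stage (2) of Lemma~\ref{lem:cis} we may delete $y_j$ before $y_{1-j}$. The coefficient of $U_{y_{1-j}}$ in $h$ is then at least $\epsilon/g\ge\epsilon$. It is retained in $P'_\alpha$ because the two nodes are adjacent. They have the same value of $\mu$, so $\Lambda_{ts}\ge\epsilon/2\ge\eta$ after rescaling.

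We claim that in an admissible ordering $y_j$ is gone before $y_{1-j}$ is touched. By Lemma~\ref{lem:rules}(b), the first circuit node touched downstream of the split gate is the node $p_1$ of its outgoing wire. Consider the moment just before $y_{1-j}$ is touched.

If $p_1$ is touched, then $y_0$ is gone by Lemma~\ref{lem:rules}(c). This forces $j=0$, and the claim holds. If $p_1$ is intact, then so are all outputs. By Lemma~\ref{lem:rules}(d) the touched inputs contain no opposite literals, so they do not make the circuit of $\varphi_{1-j}$ true. Its wire into $y_{1-j}$ is therefore intact, by Lemmas~\ref{lem:closure} and~\ref{lem:rules}(b). The only touched neighbor of $y_{1-j}$ must then be $y_j$, which is gone by Lemma~\ref{lem:rules}(c). This proves the claim, so $s$ precedes $t$ in every admissible ordering.

Now let $Q$ be a monotone network on a DAG with $\KL(P'\|Q)\le\eta$. By Lemma~\ref{lem:defect}, every topological ordering of this DAG is admissible on the copy. So $s$ precedes $t$ in all topological orderings, which means that $s$ is an ancestor of $t$.
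\end{proof}

\begin{remark}
Theorem~\ref{th:main} remains true if $P$ is required to be faithful to its DAG. Unfaithful parameters form a null set \cite{SGS00}, so an arbitrarily small perturbation of $P'$ within $\BS_m(\delta)$ is faithful.
\end{remark}

\begin{remark}
After rescaling, the covariance of $P$ has diagonal entries at most $CR^L$, and its inverse has diagonal entries at most $3/2$. As $\KL(P\|P')$ is bounded, the condition number of $P'$ is at most $Cm^2R^L\le Cnm^6$. For polynomial sample sizes the hard models are therefore polynomially conditioned. Our results make no claim about models of bounded condition number. We also leave open whether the exponent $m/\log n$ in Theorem~\ref{th:main}(b) can be attained, up to logarithmic factors, when $n$ grows like $\exp(m^a)$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BR13} Q.~Berthet and P.~Rigollet. Complexity theoretic lower bounds for sparse principal component detection. In \emph{Proc. COLT}, 2013.

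\bibitem{BKST25} G.~Blanc, C.~Koch, C.~Strassle and L.-Y.~Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222, 2025.

\bibitem{Ch09} N.~Chen. On the approximability of influence in social networks. \emph{SIAM J. Discrete Math.}, 23:1400--1415, 2009.

\bibitem{CHM04} D.~M.~Chickering, D.~Heckerman and C.~Meek. Large-sample learning of Bayesian networks is NP-hard. \emph{J. Mach. Learn. Res.}, 5:1287--1330, 2004.

\bibitem{DKY25} C.~Daskalakis, V.~Kandiros and R.~Yao. Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164, 2025.

\bibitem{DGR99} S.~Decatur, O.~Goldreich and D.~Ron. Computational sample complexity. \emph{SIAM J. Comput.}, 29:854--879, 1999.

\bibitem{IPZ01} R.~Impagliazzo, R.~Paturi and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.}, 63:512--530, 2001.

\bibitem{KKMM20} J.~Kelner, F.~Koehler, R.~Meka and A.~Moitra. Learning some popular Gaussian graphical models without condition number bounds. In \emph{Proc. NeurIPS}, 2020.

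\bibitem{LUZ19} S.~Lauritzen, C.~Uhler and P.~Zwiernik. Maximum likelihood estimation in Gaussian models under total positivity. \emph{Ann. Statist.}, 47:1835--1863, 2019.

\bibitem{LHUZ23} A.~Lodhia, J.-C.~H\"utter, C.~Uhler and P.~Zwiernik. Positivity in linear Gaussian structural equation models. arXiv:2305.19884, 2023.

\bibitem{Mu82} R.~J.~Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.

\bibitem{PV88} L.~Pitt and L.~G.~Valiant. Computational limitations on learning from examples. \emph{J. ACM}, 35:965--984, 1988.

\bibitem{RNSM26} S.~Rey, M.~Navarro, S.~Segarra and G.~Mateos. Exploiting non-negativity in DAG structure learning. arXiv:2605.19947, 2026.

\bibitem{SM06} T.~Silander and P.~Myllym\"aki. A simple approach for finding the globally optimal Bayesian network structure. In \emph{Proc. UAI}, 2006.

\bibitem{SH15} M.~Slawski and M.~Hein. Estimation of positive definite M-matrices and structure learning for attractive Gaussian Markov random fields. \emph{Linear Algebra Appl.}, 473:145--179, 2015.

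\bibitem{SGS00} P.~Spirtes, C.~Glymour and R.~Scheines. \emph{Causation, Prediction, and Search}. MIT Press, second edition, 2000.

\bibitem{VR10} T.~J.~VanderWeele and J.~M.~Robins. Signed directed acyclic graphs for causal inference. \emph{J. R. Stat. Soc. Ser. B}, 72:111--127, 2010.

\bibitem{W90} M.~P.~Wellman. Fundamental concepts of qualitative probabilistic networks. \emph{Artificial Intelligence}, 44:257--303, 1990.

\end{thebibliography}

\end{document}
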